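# Sharp Generalisation Bounds for Representation Learning with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel contrastive models and kernel autoencoders learn features from unlabelled data, but their known generalisation bounds typically grow with the dimension of the embedding or of the data. We determine the worst-case generalisation error of these models, and of their deep versions with translation-invariant hidden kernels, up to a factor that depends only on the depth. The error is governed by the composition of the moduli of continuity of the feature maps, evaluated at $n^{-1/2}$. For an autoencoder with a Gaussian decoder, this removes a factor $\sqrt{dh}$ from the best earlier bound known to us, where $d$ and $h$ are the data and bottleneck dimensions. For a Laplacian decoder the rate is $n^{-1/4}$, and no learning rule with values in the model class does better in the worst case. We also give a bound for arbitrary decoder kernels, in which a dependence on $h$ is unavoidable. These results sharpen the contrastive bounds of Esser, Fleissner and Ghoshdastidar (2023) and correct their autoencoder bound.

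## 1 Introduction

A central appeal of kernel methods is that their statistical complexity is controlled by norms rather than dimensions. It is less clear whether this survives in representation learning, where maps are vector-valued and may be composed with one another. Esser, Fleissner and Ghoshdastidar (2023) introduced kernel models for two paradigms and stated generalisation bounds for both. We recall these bounds for $n$ samples and kernels with unit diagonal.

**Contrastive learning with kernels** fits an embedding $f(x)=W^*\phi(x)\in\mathbb R^h$ with $\|W\|\le\omega$. For the simple and the spectral contrastive loss, their Theorem 6 gives complexity terms of order
$$\omega^2\sqrt{h/n}\qquad\text{and}\qquad \lambda\omega^2+\omega^4\sqrt{h/n},\tag{1}$$
where $\lambda$ is the regularisation parameter.

**Reconstruction with kernels** fits a kernel autoencoder (AE) $f(x)=W_2^*\phi_2(W_1^*\phi_1(x))\in\mathbb R^d$, with bottleneck $\mathbb R^h$ and $\|W_l\|\le\omega_l$. For codes of unit length, their Theorem 7 states a generalisation error of order
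$$\lambda(\omega_1^2+\omega_2^2)+\omega_2\sqrt{d/n}+\sqrt{\log(1/\delta)/n}.\tag{2}$$
Earlier, Laforgue, Clémençon and d'Alché-Buc (2019, Theorem 5) treated Lipschitz feature maps $\phi_2$, with data and reconstructions of norm at most $M$. For the model above, their complexity term has order
$$M\,\omega_1\omega_2\operatorname{Lip}(\phi_2)\sqrt{dh/n}.\tag{3}$$

**The true size of the error.** These bounds leave open which dimension factors are necessary. They also leave open what it costs to learn the encoder, since (2) charges nothing for it as $\lambda\to0$. *We answer both questions with matching upper and lower bounds.*

**Contributions.**

1. *Chain rule.* We bound the Rademacher complexity of a translation-invariant feature map applied to learned features. The bound has no explicit dimension factor, no logarithm and no Lipschitz assumption (Theorem 1).
2. *Sharp error bounds.* Our main result gives the worst-case generalisation error for both contrastive losses and for reconstruction. It holds at every depth and for every choice of translation-invariant hidden kernels (Theorems 3 and 4). In particular, it removes all dimension factors from (1), and from (3) for such kernels.
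3. *Minimax rate.* For reconstruction, the same rate is a lower bound for every learning rule with values in the model class (Theorem 5).
4. *Arbitrary decoders.* We give a bound for every continuous decoder kernel and show that its dependence on $h$ is optimal (Theorem 6). We also show that (2) fails as stated (Proposition 1).

**Related Work.** Arora et al. (2019) and Lei et al. (2023) analyse contrastive losses through Rademacher averages with one sign per output coordinate. Such averages are the source of $\sqrt h$ in (1). For a single layer, this factor can be removed by working with $WW^*$, a device familiar from metric learning (Cao, Guo and Ying 2016) and used in self-supervised learning by Cabannes et al. (2023). We do not claim that special case as new.

For compositions, the closest result is (3). It rests on the chain rule of Maurer (2016); see also Chu and Raginsky (2023). Magen and Shamir (2023) show that general Lipschitz functions of norm-bounded linear maps have exponentially large dimension-free sample complexity, so some structure is needed. Ying and Campbell (2010) and Zhang and Zhang (2023) control learned kernels through covering numbers and pseudo-dimensions.

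Several recent works treat Brownian kernels. Follain and Bach (2024) obtain a dimension-independent rate $n^{-1/6}$, up to logarithms, for learned one-dimensional projections. Mohammadigohari et al. (2026) bound the complexity of finite dictionaries of kernel hierarchies. Mohammadigohari and Mücke (2026) treat learned ReLU features through threshold classes, with architecture-level rates that depend on width and parameter count. Like these works, and following an idea of Barron (1993) and Bach (2017), we reduce the problem to functions of one projection. The induction over layers follows Neyshabur, Tomioka and Srebro (2015).

**Notation.** A kernel $k$ has a separable reproducing kernel Hilbert space $\mathcal H$ and a measurable feature map $\phi$. We view $W=(w_1,\dots,w_h)\in\mathcal H^h$ as an operator $\mathbb R^h\to\mathcal H$, with adjoint $W^*$ and Hilbert–Schmidt norm $\|W\|$. The $\sigma_i$ are independent uniform signs, and $e_1$ is the first standard basis vector. We write $P$ and $P_n$ for population and sample averages. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

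For a feature map on a convex subset of $\mathbb R^h$, the *modulus* is
$$m(t)=\sup\{\|\phi(z)-\phi(z')\|:\ \|z-z'\|\le t\}.$$
It is non-decreasing and subadditive, so $m(ut)\le\lceil u\rceil\, m(t)$ for $u>0$.

## 2 Chain Rules

For a class $\Psi$ of maps from a set $\mathcal X$ to a Hilbert space, define
$$\mathfrak R_n(\Psi)=\sup_{x_1,\dots,x_n\in\mathcal X}\ \sup_{\|a\|_2\le n^{-1/2}}\ \mathbb E\sup_{\psi\in\Psi}\Big\|\sum_{i=1}^n\sigma_ia_i\psi(x_i)\Big\|.$$
The choice $a_i=1/n$ gives the usual Rademacher average. General weights will let us handle vector-valued targets at no cost in dimension. Adding one kernel layer to $\Psi$ produces the class
$$\Psi_{\phi,\omega}=\{x\mapsto\phi(W^*\psi(x))-\phi(0):\ \psi\in\Psi,\ \|W\|\le\omega\}.$$

**Theorem 1 (Dimension-free chain rule).** *Let $\phi$ be a continuous feature map on $\mathbb R^h$ such that, for some $\sigma$-finite measure $\nu$ and all $z,z'$,*
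$$\|\phi(z)-\phi(z')\|^2=\int\big|e^{\mathrm i\langle\xi,z\rangle}-e^{\mathrm i\langle\xi,z'\rangle}\big|^2\,d\nu(\xi).\tag{4}$$
*Then every class with $\mathfrak R_n(\Psi)<\infty$ satisfies*
$$\mathfrak R_n(\Psi_{\phi,\omega})\le40\,m\big(\omega\,\mathfrak R_n(\Psi)\big).$$

By Bochner's theorem, (4) holds for every continuous translation-invariant kernel. In the proof, a frequency $\xi$ sees the learned map only through the single vector $W\xi$. One random variable controls all such vectors at all scales, and integration over $\xi$ produces the modulus.

**Remark 1 (Brownian kernels).** The kernel $\frac12(\|z\|+\|z'\|-\|z-z'\|)$ satisfies (4) with $d\nu\propto\|\xi\|^{-h-1}d\xi$, and has $m(t)=\sqrt t$. For linear features of inputs in the Euclidean unit ball, Theorem 1 gives complexity at most $40\sqrt\omega\,n^{-1/4}$ for every $h$. On such inputs, this improves the exponent $1/6$ of Follain and Bach (2024).

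Without (4), the dimension enters inside the modulus.

**Theorem 2 (Chain rule for arbitrary kernels).** *Let $\mathfrak R_n(\Psi)<\infty$. Let $\phi$ be a feature map on a convex subset of $\mathbb R^h$ that contains all points $W^*\psi(x)$ with $\|W\|\le\omega$. Then*
$$\mathfrak R_n(\Psi_{\phi,\omega})\lesssim m\big(\omega\sqrt h\,\mathfrak R_n(\Psi)\big).$$

For Lipschitz $\phi$ this is essentially Maurer's chain rule. We reduce the general case to his argument.

## 3 Representation Learning with Kernel Networks

One family of functions covers both paradigms.

**Definition 1 (Kernel network).** Fix a depth $L\ge1$, widths $h_1,\dots,h_L$ and radii $\omega_1,\dots,\omega_L>0$. Let $k_1$ be any kernel on $\mathcal X$ with $k_1(x,x)\le1$. For $l\ge2$, let $k_l$ be a continuous, non-constant, translation-invariant kernel on $\mathbb R^{h_{l-1}}$ with $k_l(z,z)=1$. A *network* is a map $f$ given by
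$$\psi_1=\phi_1,\qquad\psi_{l+1}=\phi_{l+1}(W_l^*\psi_l),\qquad f=W_L^*\psi_L,$$
where $W_l\in\mathcal H_l^{h_l}$ and $\|W_l\|\le\omega_l$. Write $\omega=\omega_L$. For $0<B\le\omega$, let $\mathcal F_B$ be the set of networks with $\|f(x)\|\le B$ on $\mathcal X$.

The choice $B=\omega$ imposes no restriction, and other normalisations of the kernels can be absorbed into the radii. The contrastive models of Esser et al. have $L=1$, and their AE has $L=2$. Their additional constraints only shrink the class, so our upper bounds continue to hold under them.

**Definition 2 (Losses).** For a triplet $(x,x^+,x^-)$, the simple contrastive loss and the spectral contrastive loss (HaoChen et al. 2021) are
$$\ell^{\rm Si}_f=\langle f(x),f(x^-)-f(x^+)\rangle,\qquad \ell^{\rm Sp}_f=-2\langle f(x),f(x^+)\rangle+\langle f(x),f(x^-)\rangle^2.$$
For a pair $(x,y)$ with $y\in\mathbb R^d$, $\|y\|\le M$ and $h_L=d$, the reconstruction loss is
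$$\ell_f^{\rm AE}=\|y-f(x)\|^2.$$
The plain AE has $y=x$. In the de-noising AE, $x$ is a corrupted copy of $y$.

**Definition 3 (Composed modulus).** Let $m_l$ be the modulus of $\phi_l$. Put $\Lambda_1(t)=t$ and $\Lambda_{l+1}(t)=m_{l+1}(\omega_l\Lambda_l(t))$. Define
$$\rho=\Lambda_L(n^{-1/2}),\qquad\Gamma=\min\{B,\ \omega\rho\}.$$

Each $\Lambda_l$ is non-decreasing, subadditive and positive on $(0,\infty)$, and tends to $0$ at $0$. Also, $\rho\le2$.

## 4 Generalisation Error Bounds

Given $n$ i.i.d. triplets or pairs, write $\mathcal L(f)=P\ell_f$ and $\widehat{\mathcal L}(f)=P_n\ell_f$. We study
$$\Delta=\sup_{f\in\mathcal F_B}\big|\mathcal L(f)-\widehat{\mathcal L}(f)\big|.$$
Norm penalties cancel in this difference, so $\lambda$ plays no role.

### 4.1 Sharp Error Bounds for Contrastive Learning and Reconstruction

To each loss we attach a rate $\mathcal E$ and a range $V$.

| Loss | $\mathcal E$ | $V$ |
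|---|---|---|
| Simple contrastive | $B\,\Gamma$ | $4B^2$ |
| Spectral contrastive | $(B+B^3)\,\Gamma$ | $4B^2+B^4$ |
| Reconstruction | $(M+B)(\Gamma+M/\sqrt n)$ | $(M+B)^2$ |

**Theorem 3 (Error bound for kernel networks).** *For each of the three losses and every distribution,*
$$\mathbb E\Delta\lesssim40^L\,\mathcal E.$$
*Moreover, with probability at least $1-\delta$,*
$$\Delta\le\mathbb E\Delta+V\sqrt{\log(1/\delta)/(2n)}.$$

**Theorem 4 (Matching lower bound).** *Fix any $n$, $L$, widths, radii, $B$, $M$ and hidden kernels $k_2,\dots,k_L$. For each of the three losses there are a finite set $\mathcal X$, a kernel $k_1$ and a distribution such that*
$$\mathbb E\Delta\gtrsim\mathcal E.$$
*For reconstruction, this holds with $y=x$.*

At fixed depth, $\mathcal E$ is therefore the worst-case error in all parameters at once, for each choice of hidden kernels.

**Contrastive models.** For $L=1$, the bounds are at most of order $B\omega/\sqrt n$ and $(B+B^3)\omega/\sqrt n$. With $B=\omega\ge1$, this is (1) without $\sqrt h$ and without $\lambda\omega^2$. For embeddings bounded by $B=1$, both have order at most $\omega/\sqrt n$. By comparison, coordinatewise averages give $\omega\sqrt{h/n}$, and linearisation in $WW^*$ gives $\omega^2/\sqrt n$.

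**Autoencoders.** For $L=2$ we have $\rho=m_2(\omega_1/\sqrt n)$, which is explicit for the usual kernels.

| Decoder kernel | $m_2(t)^2$ | Order of $\rho$, capped at $1$ |
|---|---|---|
| Gaussian, $e^{-\gamma\lVert z-z'\rVert_2^2}$ | $2(1-e^{-\gamma t^2})$ | $(\gamma\omega_1^2/n)^{1/2}$ |
| Exponential, $e^{-\gamma\lVert z-z'\rVert_2}$ | $2(1-e^{-\gamma t})$ | $(\gamma^2\omega_1^2/n)^{1/4}$ |
| Laplacian, $e^{-\gamma\lVert z-z'\rVert_1}$ | $2(1-e^{-\gamma\sqrt h\,t})$ | $(\gamma^2\omega_1^2h/n)^{1/4}$ |

When $\phi_2$ is Lipschitz and $B\le M$, Theorem 3 gives (3) without $\sqrt{dh}$. The last two kernels do not have Lipschitz feature maps, so (3) does not apply to them. At depth $L$, Gaussian layers keep the rate $n^{-1/2}$, while exponential layers give exactly $n^{-1/2^L}$.

### 4.2 Minimax Rate for Kernel Autoencoders

The slow rates are not an artefact of uniform convergence. Since the identity map reconstructs perfectly, the relevant learning rules are those that return a member of the model class.

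**Theorem 5 (Lower bound for every learning rule).** *Fix the parameters as in Theorem 4 and consider the plain AE. There are a finite set $\mathcal X$ and a kernel $k_1$ such that every, possibly randomised, rule $\hat f$ with values in $\mathcal F_B$ satisfies*
$$\mathbb E\,\mathcal L(\hat f)-\inf_{f\in\mathcal F_B}\mathcal L(f)\ \ge\ 2^{-13}M\min\{M,\Gamma\}$$
*for some distribution on $\mathcal X$.*

An empirical risk minimiser has excess risk at most $2\Delta$. It is thus minimax optimal, up to a factor depending only on $L$, whenever $B\le M$ and $\Gamma\ge M/\sqrt n$. Moreover, $\rho\ge\Lambda_L(1)/\lceil\sqrt n\rceil$. So for any fixed parameters, the worst-case minimax rate in $n$ is exactly $\rho$.

### 4.3 Error Bound for Arbitrary Decoder Kernels

**Theorem 6 (Arbitrary decoders).** *Let $L=2$ and $h=h_1$. Allow $k_2$ to be any continuous kernel on the ball of radius $\omega_1$ in $\mathbb R^h$ with $k_2(z,z)\le1$.*

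1. *Theorem 3 holds with $\rho=m_2(\omega_1\sqrt{h/n})$.*
2. *Let $\tau\in(0,1]$, $h\ge2$ and $n\ge h^3$. Let $d=M=B=\omega_2=1$ and $\omega_1=2$. There are kernels $k_1,k_2$ with $m_2(t)\le t^\tau$, and a distribution, for which the plain AE has $\Delta\gtrsim(h/n)^{\tau/2}$ on every sample.*

Finally, we return to (2). Its proof uses $\mathbb E\sigma_i\sigma_j=0$ underneath a supremum over $W_1$, which in effect treats the encoder as fixed. The unit-length constraint does not repair this step.

**Proposition 1 (The encoder is not free).** *Let $d=M=\omega_2=1$, $h=\omega_1=2$ and $k_2(z,z')=e^{-\|z-z'\|_1}$. For every $n$ there are a kernel $k_1$ with unit diagonal and a distribution such that, with probability at least $0.99$, some plain AE whose codes all have unit length satisfies*
$$\mathcal L(f)-\widehat{\mathcal L}(f)\ge\tfrac13n^{-1/4}-2n^{-1/2}.$$

Taking $\lambda=1/n$ shows that (2) cannot hold with a constant independent of $k_1$ and of the distribution.

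## 5 Discussions and Outlook

**Norms versus bottlenecks.** With radial hidden kernels, the worst-case error is the same for a one-dimensional bottleneck as for an arbitrarily wide one. It is set by the norm budgets and the roughness of the kernels. By Theorem 6, this is false for general kernels, even those with Lipschitz feature maps.

**Worst case versus fixed problems.** In our lower bounds, the distribution and the first-layer kernel depend on $n$. A fixed problem with fast spectral decay may admit faster rates.

**Open questions.** Our upper and lower bounds differ by a factor of order $40^L$. The technique of Golowich, Rakhlin and Shamir (2018) might reduce it. We have also not determined the minimax excess risk for the contrastive losses, which could be smaller than $\mathbb E\Delta$.

# Appendix

The appendix contains all proofs.

- A. Standard Tools
- B. Proofs of the Chain Rules
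- C. Proofs of the Upper Bounds
- D. Proofs of the Lower Bounds

## A Standard Tools

**(T1) Contraction** (Ledoux and Talagrand 1991, Theorem 4.12). If $\mathcal T\subset\mathbb R^n$ is bounded and the $g_i$ are $K$-Lipschitz with $g_i(0)=0$, then
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_ig_i(t_i)\Big|\le2K\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|.$$
It suffices that each $g_i$ is Lipschitz on an interval containing $0$ and all values $t_i$.

**(T2) Khintchine–Kahane** (Latała and Oleszkiewicz 1994). In any normed space, $\mathbb E\|\sum_i\sigma_iv_i\|^2\le2(\mathbb E\|\sum_i\sigma_iv_i\|)^2$.

**(T3) Bounded differences** (Boucheron et al. 2013, Corollary 3.2 and Theorem 6.2). Suppose a function $F$ of independent variables changes by at most $c_i$ when the $i$-th variable changes. Then $\operatorname{Var}F\le\frac14\sum_i c_i^2$ and $\mathbb P(F\ge\mathbb EF+u)\le\exp(-2u^2/\sum_i c_i^2)$.

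**(T4) Symmetrisation.** For i.i.d. $\zeta_i$, we have $\mathbb E\sup_g|(P_n-P)g|\le2\,\mathbb E\sup_g|\frac1n\sum_i\sigma_ig(\zeta_i)|$.

**(T5) Hoeffding's inequality in Hilbert space** (Pinelis 1994). $\mathbb P(\|\sum_i\sigma_iv_i\|\ge u)\le2\exp(-u^2/(2\sum_i\|v_i\|^2))$.

**(T6) Comparison** (Talagrand 2014, Section 2.4). Suppose a process on $\mathcal T\subset\mathbb R^N$ satisfies $\mathbb P(|Y_s-Y_t|\ge u)\le2\exp(-u^2/(2K^2\|s-t\|^2))$ for all $u>0$. Then $\mathbb E\sup_{s,t}|Y_s-Y_t|\lesssim K\,\mathbb E\sup_t\langle g,t\rangle$, where $g$ is standard Gaussian.

**(T7) Extension.** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant (Kirszbraun). The same holds for real functions on subsets of any metric space (McShane).

Networks depend continuously on parameters from a separable space, so the suprema over networks below are measurable.

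## B Proofs of the Chain Rules

**Lemma 1.** *Let $R=\mathfrak R_n(\Psi)$. Then $\|\psi(x)\|\le\sqrt nR$ for all $\psi$ and $x$. Moreover, for all $x_i\in\mathcal X$ and $y_i\in\mathbb R^p$,*
$$\mathbb E\sup_\psi\Big\|\sum_i\sigma_i\psi(x_i)y_i^T\Big\|\le R\Big(2n\sum_i\|y_i\|^2\Big)^{1/2}.$$

*Proof.* For the first claim take $a=n^{-1/2}e_1$. For the second, apply (T2) in the space of bounded functions on $\Psi$ with the supremum norm. By homogeneity in the weights, each coordinate $j\le p$ satisfies
$$\mathbb E\sup_\psi\Big\|\sum_i\sigma_iy_{ij}\psi(x_i)\Big\|^2\le2nR^2\sum_iy_{ij}^2.$$
Sum over $j$ and apply Jensen's inequality. ∎

The next lemma is a version of the classical truncation inequality for characteristic functions.

**Lemma 2.** *Under (4), every linear map $A$ from $\mathbb R^h$ to a Hilbert space satisfies*
$$\int\min\{1,\|A\xi\|^2\}\,d\nu(\xi)\le4\,m(\|A\|)^2,$$
*where $\|A\|$ is the Hilbert–Schmidt norm.*

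*Proof.* Write $A^*A=\sum_js_j^2v_jv_j^T$ with orthonormal $v_j$. Let $u=\sum_j\varepsilon_js_jv_j$, where the $\varepsilon_j$ are independent and uniform on $[-1,1]$. Then $\|u\|\le\|A\|$. With $b_j=s_j\langle v_j,\xi\rangle$, we have
$$\sum_jb_j^2=\|A\xi\|^2,\qquad \mathbb E\cos\langle\xi,u\rangle=\prod_j\frac{\sin b_j}{b_j}.$$

For all $b$, we have $|\sin b/b|\le\exp(-\min\{b^2,1\}/6)$. For $|b|\le\pi$ this follows from Euler's product formula, and otherwise from $1/\pi\le e^{-1/6}$. Hence, with $y=\min\{1,\|A\xi\|^2\}$,
$$\mathbb E[1-\cos\langle\xi,u\rangle]\ge1-e^{-y/6}\ge y/7.$$
By (4), $2\int(1-\cos\langle\xi,u\rangle)\,d\nu=\|\phi(u)-\phi(0)\|^2\le m(\|A\|)^2$. Integrating the last display and using Tonelli's theorem gives the claim with constant $7/2$. ∎

### B.1 Proof of Theorem 1

We must show $\mathfrak R_n(\Psi_{\phi,\omega})\le40\,m(\omega R)$, where $R=\mathfrak R_n(\Psi)$. We may assume $R>0$. Fix points $x_i$ and weights with $\|a\|_2\le n^{-1/2}$, so that $\sum_i|a_i|\le1$. Put $b=\sqrt nR$ and
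$$\mathcal T=\{(\langle v,\psi(x_i)\rangle)_{i\le n}:\ \|v\|\le1,\ \psi\in\Psi\}.$$
By Lemma 1, $\mathcal T\subset[-b,b]^n$.

Let $g$ be $K$-Lipschitz on $[-b,b]$ with $g(0)=0$. Apply (T1) to the points $(a_it_i)_i$ and the maps $u\mapsto a_ig(u/a_i)$, discarding zero weights. This gives
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_ia_ig(t_i)\Big|\le2KR.\tag{5}$$
Define
$$S(r)=\sup_{t\in\mathcal T}\Big|\sum_i\sigma_ia_i(e^{\mathrm irt_i}-1)\Big|,\qquad Z=\sup_{r>0}\frac{S(r)}{rR}.$$
We have $S\le2$. Since $c\mathcal T\subset\mathcal T$ for $c\in[0,1]$, the function $S$ is non-decreasing. We first show that $\mathbb EZ\le18$.

*Low frequencies.* Let $Q_p=\sup_t|\sum_i\sigma_ia_it_i^p|$. By (5), $\mathbb EQ_p\le2pb^{p-1}R$. The exponential series gives
$$\mathbb E\sup_{0<r\le1/b}\frac{S(r)}{rR}\le\sum_{p\ge1}\frac{b^{1-p}\,\mathbb EQ_p}{p!\,R}\le2e.$$

*High frequencies.* For $j\ge0$ let $r_j=2^j/b$, so that $r_jR=2^j/\sqrt n$. Applying (5) to the real and imaginary parts gives $\mathbb ES(r_j)\le4r_jR$. Changing $\sigma_i$ changes $S(r_j)$ by at most $4|a_i|$, so (T3) gives $\operatorname{Var}S(r_j)\le4/n$. Therefore
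$$\mathbb E\sup_{j\ge1}\frac{S(r_j)}{r_jR}\le4+\sum_{j\ge1}\frac{\mathbb E|S(r_j)-\mathbb ES(r_j)|}{r_jR}\le4+\sum_{j\ge1}2^{1-j}=6.$$
For $r\in(r_{j-1},r_j]$, monotonicity gives $S(r)/r\le2S(r_j)/r_j$. Altogether, $\mathbb EZ\le2e+12\le18$.

*Integration over frequencies.* For all $r\ge0$ simultaneously,
$$S(r)\le\min\{2,ZrR\}\le(Z+2)\min\{1,rR\}.$$
Polarising (4) and then applying Lemma 2 to $A=RW$, we obtain for every $\psi$ and $W$
$$\begin{aligned}\Big\|\sum_i\sigma_ia_i\big(\phi(W^*\psi(x_i))-\phi(0)\big)\Big\|^2&=\int\Big|\sum_i\sigma_ia_i\big(e^{\mathrm i\langle W\xi,\psi(x_i)\rangle}-1\big)\Big|^2d\nu(\xi)\\&\le\int S(\|W\xi\|)^2\,d\nu(\xi)\\&\le4(Z+2)^2\,m(\omega R)^2.\end{aligned}$$
The right-hand side does not depend on $\psi$ or $W$. Take square roots, the supremum and the expectation, and use $2\,\mathbb E(Z+2)\le40$. ∎

### B.2 Proof of Theorem 2

We must bound $\mathfrak R_n(\Psi_{\phi,\omega})$ by a multiple of $m(\varepsilon)$, where $\varepsilon=\omega\sqrt hR$ and $R=\mathfrak R_n(\Psi)$. We may assume $R>0$ and $m(\varepsilon)<\infty$.

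Take a maximal $\varepsilon$-separated subset of the domain that contains $0$. By subadditivity of $m$, the map $\phi$ is $K$-Lipschitz on this subset, with $K=2m(\varepsilon)/\varepsilon$. Let $\tilde\phi$ be a $K$-Lipschitz extension given by (T7). By maximality, $\|\phi-\tilde\phi\|\le3m(\varepsilon)$ on the domain. As $\sum_i|a_i|\le1$, replacing $\phi$ by $\tilde\phi$ changes the complexity by at most $3m(\varepsilon)$.

Fix the $x_i$ and $a$, and write $z_i=W^*\psi(x_i)$. Consider the process
$$Y_t=\Big\|\sum_i\sigma_ia_i(\tilde\phi(z_i)-\tilde\phi(0))\Big\|,\qquad t=(a_iz_i)_{i\le n}\in\mathbb R^{nh}.$$
It satisfies $Y_0=0$. By the triangle inequality and (T5), it satisfies the hypothesis of (T6) with constant $K$. Hence, for independent standard Gaussian vectors $g_i\in\mathbb R^h$,
$$\mathbb E\sup_tY_t\lesssim K\omega\,\mathbb E\sup_\psi\Big\|\sum_ia_i\psi(x_i)g_i^T\Big\|\le K\omega\sqrt{2h}\,R=2\sqrt2\,m(\varepsilon).$$
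For the second inequality, replace $g_i$ by $\sigma_ig_i$, apply Lemma 1 conditionally with $y_i=a_ig_i$, and use Jensen's inequality. ∎

## C Proofs of the Upper Bounds

Fix $x_0\in\mathcal X$ and write $u^\circ=u-u(x_0)$ for any map $u$ on $\mathcal X$. Let $\Psi_l^\circ$ be the class of all $\psi_l^\circ$. Throughout this section, $R=\mathfrak R_n(\Psi_L^\circ)$.

**Lemma 3.** *In the setting of Definition 1, $\mathfrak R_n(\Psi_l^\circ)\le2\cdot40^{l-1}\Lambda_l(n^{-1/2})$ for all $l\le L$.*

*Proof.* For $l=1$ the class has a single element, with $\|\psi_1^\circ(x)\|\le2$. The claim follows by computing a second moment.

For the induction step, put $z_0=W_l^*\psi_l(x_0)$ and $z_i=W_l^*\psi_l^\circ(x_i)$ for $i\ge1$. Then
$$\psi_{l+1}^\circ(x_i)=\phi_{l+1}(z_0+z_i)-\phi_{l+1}(z_0).$$
By translation invariance, these vectors have the same Gram matrix as the vectors $\phi_{l+1}(z_i)-\phi_{l+1}(0)$. Theorem 1 thus gives $\mathfrak R_n(\Psi^\circ_{l+1})\le40\,m_{l+1}(\omega_l\mathfrak R_n(\Psi_l^\circ))$. Subadditivity moves the integer $2\cdot40^{l-1}$ outside $m_{l+1}$. ∎

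**Lemma 4.** *Let $q_f(x,x')=\langle f(x),f(x')\rangle-\|f(x_0)\|^2$. For any points $x_i,x_i'\in\mathcal X$,*
$$\mathbb E\sup_{f\in\mathcal F_B}\Big|\frac1n\sum_i\sigma_iq_f(x_i,x_i')\Big|\le50\,B\omega R.$$

*Proof.* Write $W=W_L$ and $\chi_i^\pm=\psi_L^\circ(x_i)\pm\psi_L^\circ(x_i')$. By polarisation,
$$q_f(x_i,x_i')=\langle Wf(x_0),\chi_i^+\rangle+\tfrac14\|W^*\chi_i^+\|^2-\tfrac14\|W^*\chi_i^-\|^2.$$
Since $\|Wf(x_0)\|\le\omega B$, the first term contributes at most $2B\omega R$.

For a standard Gaussian $g\in\mathbb R^{h_L}$, we have $\|W^*\chi\|=\sqrt{\pi/2}\;\mathbb E_g|\langle Wg,\chi\rangle|$ and $\mathbb E\|Wg\|\le\omega$. Hence
$$\mathbb E\sup_{W,\psi_L}\Big|\frac1n\sum_i\sigma_i\|W^*\chi_i^\pm\|\Big|\le\sqrt{\frac\pi2}\,\omega\;\mathbb E\sup_{\|v\|\le1,\,\psi_L}\Big|\frac1n\sum_i\sigma_i|\langle v,\chi_i^\pm\rangle|\Big|.$$
By (T1), the last expectation is at most $4R$. So the left-hand side is at most $6\omega R$.

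For $f\in\mathcal F_B$ we have $\|W^*\chi_i^\pm\|\le4B$, and $u\mapsto u^2/4$ is $2B$-Lipschitz on $[0,4B]$. By (T1) again, each quadratic term contributes at most $24B\omega R$. ∎

### C.1 Proof of Theorem 3

We bound $\mathbb E\Delta$ in terms of $R$. Terms that do not depend on the data point are annihilated by $P_n-P$, so we drop them before applying (T4).

*Part 1. Simple contrastive loss.* Here $\ell_f=q_f(x,x^-)-q_f(x,x^+)$. Lemma 4 gives $\mathbb E\Delta\lesssim B\omega R$.

*Part 2. Spectral contrastive loss.* Up to a term that is constant in the data,
$$\ell_f=-2q_f(x,x^+)+2\|f(x_0)\|^2q_f(x,x^-)+q_f(x,x^-)^2.$$
We have $\|f(x_0)\|^2\le B^2$ and $|q_f|\le2B^2$. Lemma 4, together with (T1) for the square, gives $\mathbb E\Delta\lesssim(B+B^3)\omega R$.

*Part 3. Reconstruction.* Up to a term that is constant in the data,
$$\ell_f=\|y\|^2-2\langle y,f(x_0)\rangle-2\langle y,f^\circ(x)\rangle+q_f(x,x).$$
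The first two terms contribute at most
$$\mathbb E\big|(P_n-P)\|y\|^2\big|+2B\,\mathbb E\|(P_n-P)y\|\le(M^2+2BM)/\sqrt n.$$
For the third term, write $\langle y,f^\circ(x)\rangle=\langle W_L,\psi_L^\circ(x)y^T\rangle$ and apply Lemma 1 to the vectors $y_i/n$:
$$\mathbb E_\sigma\sup_f\Big|\frac1n\sum_i\sigma_i\langle y_i,f^\circ(x_i)\rangle\Big|\le\sqrt2\,M\omega R.$$
Lemma 4 handles the last term. Thus $\mathbb E\Delta\lesssim(M+B)(\omega R+M/\sqrt n)$.

*Conclusion.* Lemma 3 gives $R\le40^L\rho$. Each of the three bounds also holds with $B$ in place of $\omega R$. Indeed, $|\ell^{\rm Si}_f|\le2B^2$, $|\ell^{\rm Sp}_f|\le2B^2+B^4$ and $|\ell_f^{\rm AE}-\|y\|^2|\le2MB+B^2$. Taking the smaller bound gives $\mathbb E\Delta\lesssim40^L\mathcal E$.

Finally, each loss takes values in an interval of length $V$. Changing one sample therefore changes $\Delta$ by at most $V/n$, and (T3) gives the tail bound. ∎

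### C.2 Proof of Theorem 6, Part 1

Lemma 4 and Parts 1–3 above do not use translation invariance, so only Lemma 3 needs replacing. Since $\mathfrak R_n(\{\phi_1\})\le n^{-1/2}$, Theorem 2 shows that the class of maps $\psi_2-\phi_2(0)$ has complexity $\lesssim m_2(\omega_1\sqrt{h/n})$. Subtracting the value at $x_0$ at most doubles $\mathfrak R_n$, because its definition allows $x_1=\dots=x_n=x_0$. Hence $R\lesssim m_2(\omega_1\sqrt{h/n})$. ∎

## D Proofs of the Lower Bounds

### D.1 A Common Construction

Let $\mathcal X^+$ consist of $N\ge2$ equally spaced points from $(M/2)e_1$ to $Me_1$, and let $\mathcal X=\mathcal X^+\cup(-\mathcal X^+)$. For the contrastive losses take $M=1$. Let $k_G$ be a Gaussian kernel whose bandwidth is so small that its Gram matrix $K_G$ on $\mathcal X$ satisfies $I/2\preceq K_G\preceq2I$.

Set $k_1=(1+k_G)/2$. The function class does not depend on the choice of feature map, so we use $\phi_1=(1,\phi_G)/\sqrt2$. Call $z:\mathcal X\to\mathbb R^{h_1}$ *admissible* if $z=W_1^*\phi_1$ with $\|W_1\|\le\omega_1$.

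A map $z$ is admissible whenever, for some $z_*$,
$$2\|z_*\|^2+4\sum_{x\in\mathcal X}\|z(x)-z_*\|^2\le\omega_1^2.\tag{6}$$
To see this, produce $z_*$ with the constant feature, and interpolate $z-z_*$ with $\phi_G/\sqrt2$ using $K_G^{-1}\preceq2I$.

Conversely, let $z$ be admissible and let $z_*$ be the contribution of the constant feature. Then $K_G\preceq2I$ gives
$$\sum_{x\in\mathcal X}\|z(x)-z_*\|^2\le\omega_1^2.\tag{7}$$

**Lemma 5 (Two-valued networks).** *Let $q\ge1$ and let $T\subset\mathcal X$ have at most $q$ points. Put $t=1/(2\sqrt q)$ and $s=\min\{1,\Lambda_L(t)\}$. If $|c|\le\omega/4$ and $|\eta|\le\omega s/4$, then some network equals $(c+\eta)e_1$ on $T$ and $(c-\eta)e_1$ on $\mathcal X\setminus T$.*

*Proof.* For $L=1$, use (6) with $z_*=(c-\eta)e_1$. Its left-hand side is at most $2(c-\eta)^2+16q\eta^2\le\omega^2/2+\omega^2/4$.

Let $L\ge2$. Put $s_l=\Lambda_l(t)$ for $l<L$, and $s_L=s$. By continuity, compactness and translation invariance, for each $l<L$ there is $u_l\in\mathbb R^{h_l}$ with
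$$\|u_l\|\le\omega_ls_l,\qquad\|\phi_{l+1}(u_l)-\phi_{l+1}(0)\|=s_{l+1}.$$
Let the first layer equal $u_1$ on $T$ and $0$ elsewhere. It is admissible by (6). Then $\psi_2$ equals a unit vector $A_2$ on $T$ and a unit vector $A_2'$ elsewhere, with $\|A_2-A_2'\|=s_2$.

Suppose the same holds at layer $l<L$. Set $W_l=(A_l-A_l')u_l^T/s_l^2$. Then $\|W_l\|\le\omega_l$ and $W_l^*(A_l-A_l')=u_l$. Translation invariance gives $\|A_{l+1}-A'_{l+1}\|=s_{l+1}$.

At the last layer, write $A=A_L$ and $A'=A_L'$. The vectors $A+A'$ and $A-A'$ are orthogonal, and $\|A+A'\|^2=4-s^2\ge3$. Put
$$w=2c\,\frac{A+A'}{\|A+A'\|^2}+2\eta\,\frac{A-A'}{s^2}.$$
Then $\langle w,A\rangle=c+\eta$ and $\langle w,A'\rangle=c-\eta$. Also $\|w\|^2\le4c^2/3+4\eta^2/s^2\le\omega^2$. Take $W_L=we_1^T$. ∎

### D.2 Proof of Theorem 4

We must show $\mathbb E\Delta\gtrsim\mathcal E$. Take $N=4n^2$ and let $x$ be uniform on $\mathcal X^+$. For reconstruction put $y=x$. For the contrastive losses put $x^+=x$ and let $x^-$ be an independent copy of $x$. Let $T=\{x_1,\dots,x_n\}$ and $p=P(T)\le1/4$.

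Apply Lemma 5 with $q=n$. Subadditivity and $\rho\le2$ give $s\ge\rho/2$, so every $|\eta|\le\Gamma/8$ is allowed. Hence $\mathcal F_B$ contains the following functions, and their multiples by scalars in $[-1,1]$:

- the constant $(B/4)e_1$;
- $f_T$, equal to $(\Gamma/8)e_1$ on $T$ and to $-(\Gamma/8)e_1$ elsewhere;
- $\tilde f_T$, equal to $\alpha e_1$ on $T$ and to $\beta e_1$ elsewhere, where $\alpha=B/4-\Gamma/8$ and $\beta=B/4+\Gamma/8$.

Note that $\alpha\ge B/8$ and $\beta-\alpha=\Gamma/4$. Put $\theta=\beta^2-\alpha^2=B\Gamma/8$.

With probability at least $1-n^2/N=3/4$, no negative sample lies in $T$. In Parts 1 and 2 we work on this event.

*Part 1. Simple contrastive loss.* We have $\widehat{\mathcal L}(\tilde f_T)=\alpha(\beta-\alpha)\ge B\Gamma/32$. On the other hand, $\mathcal L(\tilde f_T)=\|P\tilde f_T\|^2-P\|\tilde f_T\|^2\le0$. Thus $\Delta\ge B\Gamma/32$.

*Part 2. Spectral contrastive loss.* Let $v=P\|\tilde f_T\|^2=\beta^2-p\theta$. For $u\in[0,1]$ we have $(\widehat{\mathcal L}-\mathcal L)(u\tilde f_T)=u^2D_2-u^4D_4$, where
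$$D_2=2(v-\alpha^2)\ge\theta,\qquad D_4=v^2-\alpha^2\beta^2\ge(1-2p)\theta\beta^2\ge\theta B^2/32.$$
Taking $u^2=1$ and $u^2=1/2$ gives $|D_2-D_4|\le\Delta$ and $|2D_2-D_4|\le4\Delta$. Hence $D_2\le5\Delta$ and $D_4\le6\Delta$. It follows that $\Delta\gtrsim(B+B^3)\Gamma$.

*Part 3. Reconstruction.* We have $\ell_{-f}-\ell_f=4\langle x,f\rangle$ and $\ell_f+\ell_{-f}-2\ell_0=2\|f\|^2$. So every $f\in\mathcal F_B$ satisfies
$$\Delta\ge2\,|(P_n-P)\langle x,f\rangle|,\qquad\Delta\ge\tfrac12\big|(P_n-P)\|f\|^2\big|.\tag{8}$$
If $f$ equals $be_1$ on $T$ and $-be_1$ elsewhere, with $b>0$, then
$$(P_n-P)\langle x,f\rangle\ge\frac{bM}2-b\Big(pM-(1-p)\frac M2\Big)\ge\frac{bM}2.\tag{9}$$
Thus $f_T$ gives $\Delta\ge M\Gamma/8$. Next, $\tilde f_T$ gives $\Delta\ge(1-p)\theta/2\gtrsim B\Gamma$.

The constant network gives $\Delta\ge\frac B2|(P_n-P)\langle x,e_1\rangle|$, and the zero network gives $\Delta\ge|(P_n-P)\|x\|^2|$. For a real variable $Y$ with independent copy $Y'$, the triangle inequality, (T2) and Cauchy–Schwarz yield
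$$\mathbb E|(P_n-P)Y|\ge\frac1{2n}\,\mathbb E\Big|\sum_i\sigma_i(Y_i-Y_i')\Big|\ge\frac{\mathbb E|Y-Y'|}{\sqrt{8n}}.$$
On the grid, $\mathbb E\|x-x'\|=\frac M2\cdot\frac{N+1}{3N}\ge\frac M6$, and $\big|\|x\|^2-\|x'\|^2\big|\ge M\|x-x'\|$. Hence $\mathbb E\Delta\gtrsim BM/\sqrt n$ and $\mathbb E\Delta\gtrsim M^2/\sqrt n$. Averaging the four lower bounds completes the proof. ∎

### D.3 Proof of Theorem 5

We bound the excess risk on average over a random distribution. Put $G=\min\{M,\Gamma\}$ and $D=2^{14}$. Choose $N\ge Dn$ so large that $4\omega\Lambda_L(N^{-1/2})\le2^{-13}G$.

Let $T$ be a uniformly random subset of $\mathcal X^+$ of size $Dn$, and let $P_T$ be uniform on $T\cup(-T)$. Define the gain
$$J_T(f)=\mathcal L(0)-\mathcal L(f)=P_T\big[2\langle x,f(x)\rangle-\|f(x)\|^2\big].$$

*A good network exists.* In Lemma 5 with $q=Dn$, we have $s\ge\rho/256$. So we may take $c=0$ and $\eta=2^{-10}G$. This network lies in $\mathcal F_B$ and has gain at least
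$$\eta M-\eta^2\ge2^{-11}MG.\tag{10}$$

*Networks vary little on large sets.* Let $f$ be any network with first layer $z$, and take $z_*$ from (7). Let $f_*$ be the output obtained by feeding $z_*$ into the remaining layers. Put $t_x=\|z(x)-z_*\|/\omega_1$, so that $\sum_xt_x^2\le1$. Passing through the layers one at a time, and then using subadditivity, gives for every $q\ge1$
$$\|f(x)-f_*\|\le\omega\Lambda_L(t_x)\le\omega(1+\sqrt q\,t_x)\Lambda_L(q^{-1/2}).$$
By Cauchy–Schwarz, every $U\subset\mathcal X$ with $|U|\le2q$ therefore satisfies
$$\sum_{x\in U}\|f(x)-f_*\|\le4q\,\omega\Lambda_L(q^{-1/2}).\tag{11}$$
On a symmetric set, the terms $\langle x,f_*\rangle$ cancel. So a symmetric subset $U$ of the support contributes at most
$$\frac M{Dn}\sum_{x\in U}\|f(x)-f_*\|\tag{12}$$
to the gain.

*Observed points.* Let $U=\{\pm x_1,\dots,\pm x_n\}$, so that $P_T(U)\le1/D$. The integrand of $J_T$ is at most $\min\{M^2,2MB\}$. By (11) and (12), the contribution of $U$ is also at most $4M\omega\rho/D$. Hence $U$ contributes at most $4MG/D=2^{-12}MG$ to $J_T(\hat f)$.

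*Unobserved points.* Condition on the sample and on the randomness of the rule, so that $\hat f$ is fixed. Then $T$ is uniform among the subsets of size $Dn$ that contain $U\cap\mathcal X^+$. Each $x\notin U$ therefore belongs to the support with conditional probability at most $Dn/N$. By (12), and by (11) with $q=N$, the expected contribution of these points is at most
$$\frac MN\sum_{x\in\mathcal X}\|\hat f(x)-\hat f_*\|\le4M\omega\Lambda_L(N^{-1/2})\le2^{-13}MG.$$

Comparing with (10), the expected excess risk averaged over $T$ is at least
$$(2^{-11}-2^{-12}-2^{-13})MG=2^{-13}MG.$$
Some $T$ attains at least this average. ∎

### D.4 Proof of Theorem 6, Part 2

We adapt an idea of Magen and Shamir (2023): the code stores an index and a block of labels, and the decoder looks up the indexed label.

Put $r=h-1$, $J=\lceil4n/r\rceil$ and $\varepsilon=J^{-1/2}$. Since $n\ge h^3$, we have $\sqrt{h/(10n)}\le\varepsilon\le1/r$. Identify the pairs $(i,j)$ with $1\le i\le r$ and $1\le j\le J$ with distinct points of $[1/2,1]$. Let $P$ be uniform on these points, and define $k_1$ by the feature map $\phi_1(i,j)=(i/r,e_j)/\sqrt2$.

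By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^r$ has at least $2^r$ points. Choose distinct points $v(s)$ from it, indexed by $s\in\{\pm1\}^r$. The points $(i/r,\varepsilon v(s))\in\mathbb R^h$ are then $\varepsilon/2$-separated. On them define
$$F(i/r,\varepsilon v(s))=b\,s_i,\qquad b=\tfrac12(\varepsilon/2)^\tau.$$
This function is $1$-Lipschitz for the metric $\|z-z'\|^\tau$. Extend it by (T7), clip it to $[-b,b]$, and set $k_2(z,z')=F(z)F(z')$. Then $m_2(t)\le t^\tau$, and $\pm F$ are decoders of norm $1$.

Let $T$ be the set of sample points, so that $P(T)\le n/(rJ)\le1/4$. Put $s^j_i=1$ if $(i,j)\in T$, and $s_i^j=-1$ otherwise. The encoder $z(i,j)=(i/r,\varepsilon v(s^j))$ is linear in $\phi_1$, with squared norm at most $2+2J\varepsilon^2=4$. The AE $F\circ z$ equals $b$ on $T$ and $-b$ elsewhere. The calculations (8) and (9) apply unchanged and give $\Delta\ge b\gtrsim(h/n)^{\tau/2}$. ∎

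### D.5 Proof of Proposition 1

Use the kernel $k_1$, the distribution and the set $T$ of Section D.2, with $M=1$. Put $t=1/(2\sqrt n)$ and consider the unit vectors
$$z_\pm=\big(\sqrt{1-t^2/4},\ \pm t/2\big).$$
Encode the points of $T$ by $z_+$ and all other points by $z_-$. With $z_*=z_-$, the left-hand side of (6) is at most $2+4nt^2=3\le\omega_1^2$. So this encoder is admissible.

The distance $s=\|\phi_2(z_+)-\phi_2(z_-)\|$ satisfies $s^2=2(1-e^{-t})\ge t$. The unit-norm decoder $(\phi_2(z_+)-\phi_2(z_-))/s$ gives $f=s/2$ on $T$ and $f=-s/2$ elsewhere. Since $f^2$ is constant, (9) yields
$$\mathcal L(f)-\widehat{\mathcal L}(f)=2(P_n-P)(xf)-(P_n-P)x^2\ge\frac s2-(P_n-P)x^2.$$
Finally, $s/2\ge n^{-1/4}/3$. By (T3), $(P_n-P)x^2\le2/\sqrt n$ with probability at least $1-e^{-8}>0.99$. ∎
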